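\documentclass[11pt]{article}

\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\up}{\mathord{\uparrow}}
\newcommand{\N}{\mathbb N}
\newcommand{\Nb}{\widehat{\mathbb N}_0}
\newcommand{\Pow}{\mathcal P}
\newcommand{\cR}{\mathcal R}

\title{Coalition strategy-proof anonymous binary social choice\\
with countably infinitely many voters:\\ a short proof by sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A countably infinite society chooses between two alternatives, and every profile of weak
preferences is allowed. Basile, Bhaskara Rao and Rao have shown that the rules which are
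coalition strategy-proof and invariant under all permutations of the voters correspond
one-to-one to the upper sets of an infinite triangular grid. We give a short,
self-contained proof. Line the voters up as $1,3,5,\dots,6,4,2$, and call a profile sorted
if the supporters of one alternative come first and those of the other come last. The
sorted profiles form a copy of the grid. Every profile either is a permutation of a sorted
profile or lies between two permutations of the same sorted profile, and the theorem
follows by monotonicity. We also derive the same authors' geometric classification of the
upper sets from one lemma on decreasing sequences.
\end{abstract}

\section{Introduction}

This paper deals with rules that select one of two alternatives, $a$ and $b$, when each
voter may prefer $a$, prefer $b$, or be indifferent. The rules are required to be anonymous
and immune to manipulation. For $n$ voters, Basile, Rao and Bhaskara Rao \cite{mss}
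identify them with the upper sets of the grid
\[
G_n=\{(k,m)\in\N_0^2: k+m\le n\},
\]
where $k$ and $m$ count the supporters of $a$ and of $b$, and one moves upward by raising
$k$ or lowering $m$. Another description for finite societies is due to Lahiri and
Pramanik \cite{LP}.

Basile, Bhaskara Rao and Rao \cite[Theorem 5.3]{source} have extended the grid
representation to a countably infinite society. Anonymity then refers to all permutations,
and manipulation by infinite coalitions is ruled out as well. The size of a coalition is
replaced by its \emph{cardinality signature}, which also records the size of the
complement, and $G_n$ becomes an infinite grid $G$. Our purpose is to give a simpler proof
of this theorem, under the same hypotheses.

The proof in \cite{source}, the only earlier one known to us, combines two results of
\cite{scw} with a permutation lemma \cite[Lemma 5.4]{source}. That lemma takes any two
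profiles with comparable signatures and relabels one of them so that the profiles become
comparable voter by voter. To prove it, the coalitions are first shrunk until their
signatures agree. Six configurations of signatures then arise, two of them covered by
symmetry. When all the coalitions are infinite, the permutation is built by comparing the
two indifferent classes and splitting the larger one.

We avoid comparing two arbitrary profiles. The voters are placed, once and for all, in the
order
\[
1,\ 3,\ 5,\ \dots\ \ \dots,\ 6,\ 4,\ 2.
\]
This line has exactly one initial segment and one final segment of each signature. Hence
each point of $G$ is represented by one \emph{sorted} profile, and comparable points give
profiles that are already comparable voter by voter. All that remains is to see that
sorting a profile does not change the outcome. If one of the alternatives has finitely many
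supporters, sorting is a permutation. Otherwise the profile is squeezed between two
permutations of its sorted version.

Some ingredients come from earlier work. The equivalence between coalitional
strategy-proofness and monotonicity is a special case of \cite[Theorem 3.3]{scw}; see also
Barber\`a, Berga and Moreno \cite{BBM} for finite societies. We include its proof, which
uses an intermediate profile as in \cite{scw}. Representative profiles for the points of
$G_n$ appear in \cite[Definition 2.3]{mss}, with the indifferent voters placed first.
Placing them in the middle makes the representatives monotone, and the line above makes
this possible in an infinite society. The special role of the profiles at which both
alternatives have infinitely many supporters is pointed out in \cite{source}. There, the
fact that they all receive the same outcome is recorded as a consequence of the theorem.
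Here it is proved directly and used in the proof.

The paper \cite{source} goes on to classify the upper sets of $G$, and we reprove this
classification too. Its exceptional regions turn out to be precisely the upper sets
generated by infinite decreasing sequences. This replaces both the covering lemma
\cite[Lemma 6.7]{source} and the case analysis for uniqueness in
\cite[Proposition 6.11]{source}. The underlying idea of decomposing an order-closed set
into directed pieces is standard in order theory; see, for instance, \cite{ideals}.

Section \ref{model} presents the model, and Section \ref{line} the line of voters.
Section \ref{grid} completes the proof of the representation theorem. The geometric
classification, which that proof does not use, is in Section \ref{geometry}. Section
\ref{conclusions} concludes, and Section \ref{appendix} contains the proofs postponed from
Section \ref{geometry}. No proof relies on a cited result.

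\section{The model and notation}\label{model}

The set of voters is $\N=\{1,2,\dots\}$, and $\N_0=\N\cup\{0\}$. We write $P_i=1$, $0$ or
$-1$ according as voter $i$ strictly prefers $a$, is indifferent, or strictly prefers $b$.
The set of profiles is thus $\Pow=\{1,0,-1\}^{\N}$, and a profile $P$ splits the society
into the three classes
\[
D(a,P)=P^{-1}(1),\qquad I(P)=P^{-1}(0),\qquad D(b,P)=P^{-1}(-1).
\]
A social choice function, or \emph{rule}, is a map $\phi:\Pow\to\{a,b\}$.

\begin{definition}
A rule $\phi$ is \emph{anonymous} if $\phi(P\circ\pi)=\phi(P)$ for all profiles $P$ and all
permutations $\pi$ of $\N$. It is \emph{coalition strategy-proof} (CSP) if there are no
nonempty set $H\subseteq\N$ and profiles $P,Q$, equal outside $H$, such that every member
of $H$, with the preference held at $P$, strictly prefers $\phi(Q)$ to $\phi(P)$.
\end{definition}

We call $P\circ\pi$ a \emph{permutation of} $P$. Two profiles are permutations of each
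other exactly when their corresponding classes have the same cardinalities.

A map between partially ordered sets is \emph{monotone} if it preserves $\le$. As in
\cite{source}, upper sets are called \emph{super order closed} (SOC): $C$ is SOC if
$y\ge x\in C$ implies $y\in C$. We order the alternatives by $b<a$ and the profiles
pointwise, so that
\[
P\le Q\quad\Longleftrightarrow\quad D(a,P)\subseteq D(a,Q)\ \text{ and }\
D(b,P)\supseteq D(b,Q).
\]

\begin{lemma}\label{monotone}
A rule is CSP if and only if it is monotone.
\end{lemma}

\begin{proof}
Suppose that a coalition gains by turning $P$ into $Q$. If its members prefer $a$, then
$Q\le P$ and $\phi(Q)>\phi(P)$. If they prefer $b$, then $Q\ge P$ and $\phi(Q)<\phi(P)$.
So $\phi$ is not monotone.

Conversely, let $\phi$ be CSP and $P\le Q$. Put $M_i=Q_i$ if $P_i=-1$, and $M_i=P_i$
otherwise. The voters with $M_i\ne P_i$ prefer $b$ at $P$, so $\phi(P)\le\phi(M)$. The
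voters with $M_i\neq Q_i$ have $0\le P_i<Q_i$ and hence prefer $a$ at $Q$, so
$\phi(M)\le\phi(Q)$.
\end{proof}

\section{Cardinality signatures and the line of voters}\label{line}

Let $T$ be the chain of symbols
\[
0<1<2<\dots<\infty<\dots<2^c<1^c<0^c .
\]

\begin{definition}[Cardinality signature, \cite{source}]
The signature $\sigma(X)\in T$ of a set $X\subseteq\N$ is $k$ if $|X|=k\in\N_0$, is $k^c$
if $|\N\setminus X|=k\in\N_0$, and is $\infty$ if $X$ and $\N\setminus X$ are both
infinite.
\end{definition}

Knowing $\sigma(X)$ amounts to knowing $|X|$ and $|\N\setminus X|$, and $X\subseteq Y$
implies $\sigma(X)\le\sigma(Y)$.

Now arrange the voters in a line: first the odd numbers in increasing order, then the even
numbers in decreasing order. The initial segments of this line are, for $k\in\N_0$,
\[
L_k=\{1,3,\dots,2k-1\},\qquad L_\infty=\{1,3,5,\dots\},\qquad
L_{k^c}=\N\setminus\{2,4,\dots,2k\},
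\]
where $L_0=\varnothing$ and $L_{0^c}=\N$. Thus $L_\alpha$ is the only initial segment of
signature $\alpha$, and it grows with $\alpha$. Exchanging odd and even, there is exactly
one final segment $U_\beta$ of each signature $\beta$, and it grows with $\beta$.

\section{The infinite grid and the representation theorem}\label{grid}

The \emph{character} of a profile (denoted by $\chi_w$ in \cite{source}) is
\[
\chi(P)=\bigl(\sigma(D(a,P)),\,\sigma(D(b,P))\bigr).
\]
The \emph{grid} is its range $G=\chi(\Pow)$, with the order
\[
(\alpha,\beta)\le(\alpha',\beta')\quad\Longleftrightarrow\quad
\alpha\le\alpha'\ \text{ and }\ \beta\ge\beta' .
\]
The map $\chi:\Pow\to G$ is onto, monotone, and invariant under permutations. For
$C\subseteq G$, let $\phi_C$ be the rule that selects $a$ exactly when $\chi(P)\in C$.

\begin{theorem}[Grid representation, {\cite[Theorem 5.3]{source}}]\label{main}
A rule $\phi:\Pow\to\{a,b\}$ is anonymous and CSP if and only if $\phi=\phi_C$ for some SOC
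subset $C$ of $G$. The set $C$ is unique.
\end{theorem}

For the proof we attach a profile to each point $(\alpha,\beta)=\chi(P)$ of $G$. The sets
$L_\alpha$ and $\N\setminus U_\beta$ are initial segments, and
\[
\sigma(L_\alpha)=\sigma(D(a,P))\le\sigma(\N\setminus D(b,P))=\sigma(\N\setminus U_\beta).
\]
Hence $L_\alpha$ and $U_\beta$ are disjoint. The \emph{sorted profile}
\[
s(\alpha,\beta)=\mathbf 1_{L_\alpha}-\mathbf 1_{U_\beta},
\]
at which $L_\alpha$ supports $a$ and $U_\beta$ supports $b$, therefore has character
$(\alpha,\beta)$. Since the segments grow with their signatures, the map $s:G\to\Pow$ is
monotone.

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{monotone} we may read ``monotone'' for ``CSP''. If $C$ is SOC, then $\phi_C$
is anonymous and monotone because $\chi$ is invariant and monotone. Since $\chi$ is onto,
$\phi_C$ determines $C$.

Conversely, let $\phi$ be anonymous and monotone. Take a profile $P$ and let
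$P^*=s(\chi(P))$. We claim that $\phi(P)=\phi(P^*)$.

Suppose that one of $D(a,P)$, $D(b,P)$ is finite, say $D(b,P)$. Then the character
determines not only $|D(a,P)|$ and $|D(b,P)|$ but also
\[
|I(P)|=|\N\setminus D(a,P)|-|D(b,P)|,
\]
because the number subtracted is finite. As $\chi(P^*)=\chi(P)$, the profile $P^*$ is a
permutation of $P$, and the claim holds.

Suppose that both sets are infinite. Then $\chi(P)=(\infty,\infty)$, so at $P^*$ the odd
voters prefer $a$ and the even voters prefer $b$. Let $P^-$ and $P^+$ be obtained from $P$
by moving all indifferent voters to $b$ and to $a$, respectively. Each of them has
infinitely many supporters of either alternative and no indifferent voter, so each is a
permutation of $P^*$. Hence
\[
\phi(P^*)=\phi(P^-)\le\phi(P)\le\phi(P^+)=\phi(P^*).
\]

The claim says that $\phi=\phi_C$ for $C=\{x\in G:\phi(s(x))=a\}$. This set is SOC because
$\phi\circ s$ is monotone.
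\end{proof}

\section{The geometry of the SOC subsets of the grid}\label{geometry}

By the construction of $s$, a pair $(\alpha,\beta)$ belongs to $G$ exactly when
$L_\alpha\cap U_\beta=\varnothing$. With $\Nb=\N_0\cup\{\infty\}$, this gives
$G=E\cup\Nb^2\cup F$, where
\[
E=\{(k,m^c):k,m\in\N_0,\ k\le m\},\qquad F=\{(k^c,m):k,m\in\N_0,\ m\le k\}.
\]
For $A\subseteq G$, let $\up A$ be the smallest SOC subset of $G$ containing $A$, and let
$\tau_1(A)$ be the set of minimal elements of $A$. An \emph{antichain} is a possibly empty
set of pairwise incomparable points.

\subsection{Exceptional regions and corners}

\begin{definition}[Regions and admissible pairs, \cite{source}]
For $k,\ell\in\Nb$, let
\[
J_{k,\infty}=\{(\alpha,\beta)\in G:\alpha\ge k,\ \beta<\infty\},\qquad
K_{\infty,\ell}=\{(\alpha,\beta)\in G:\alpha>\infty,\ \beta\le\ell\}.
\]
The family $\cR$ consists of these regions and the empty set. A pair $(A,R)$, with $A$ an
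antichain of $G$ and $R\in\cR$, is \emph{admissible} if $A\cap R=\varnothing$ and, unless
$R$ is empty, $R\not\subseteq\up A$.
\end{definition}

The members of $\cR$ are SOC and form the chain
\begin{equation}\label{chain}
\varnothing\subset K_{\infty,0}\subset K_{\infty,1}\subset\dots\subset K_{\infty,\infty}=F
\subset J_{\infty,\infty}\subset\dots\subset J_{1,\infty}\subset J_{0,\infty}.
\end{equation}
Since $K_{\infty,\infty}=\bigcup_{\ell\in\N_0}K_{\infty,\ell}$, among the members of $\cR$
contained in a given set there is always a largest one. The next lemma explains why these
regions occur. It is proved in Appendix \ref{proof-sequences}.

\begin{lemma}[Decreasing sequences]\label{sequences}
The nonempty members of $\cR$ are exactly the sets $\up\{x_0,x_1,\dots\}$ with
$x_0>x_1>\cdots$ an infinite strictly decreasing sequence in $G$. In particular, no member
of $\cR$ has a minimal element.
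\end{lemma}

\begin{theorem}[Parametrization, {\cite[Proposition 6.11]{source}}]\label{parameters}
Every SOC subset $S$ of $G$ equals $\up A\cup R$ for exactly one admissible pair $(A,R)$,
namely
\[
A=\tau_1(S),\qquad R=\up(S\setminus\up A).
\]
Thus $(A,R)\mapsto\up A\cup R$ is a bijection from the admissible pairs onto the SOC
subsets of $G$.
\end{theorem}

\begin{proof}
Let $A=\tau_1(S)$, and let $R$ be the largest member of $\cR$ contained in $S$. A point
$x\in S\setminus\up A$ is not minimal in $S$, and any smaller point of $S$ lies again in
$S\setminus\up A$. So $x$ starts an infinite strictly decreasing sequence in $S$, and Lemma
\ref{sequences} gives $x\in R$. Hence $S=\up A\cup R$. Moreover $A\cap R=\varnothing$,
since $R$ has no minimal element. Replacing $R$ by $\varnothing$ if $R\subseteq\up A$, we
obtain an admissible pair.

Now let $(A,R)$ be any admissible pair with $S=\up A\cup R$. No point of $R$ is minimal,
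and none lies below a point of $A$, because $R$ is SOC and misses $A$. As $A$ is an
antichain, $\tau_1(S)=A$. Clearly $\up(S\setminus\up A)\subseteq R$. If $R$ is nonempty,
take a decreasing sequence that generates it. By admissibility some term lies outside
$\up A$, and then so do all later terms. These terms still generate $R$, so
$R\subseteq\up(S\setminus\up A)$.
\end{proof}

The missing-boundary corners of a SOC set $S$ are defined in \cite{source} through the sets
\begin{align*}
A_2(S)&=\{k\in\Nb: J_{k,\infty}\subseteq S,\ (k,\infty)\notin S\},\\
A_3(S)&=\{\ell\in\Nb: K_{\infty,\ell}\subseteq S,\ (\infty,\ell)\notin S\}.
\end{align*}
Put $k_2=\min A_2(S)$ and $\ell_3=\max A_3(S)$ whenever the set in question is nonempty.
The maximum exists: if $A_3(S)$ is infinite, then $K_{\infty,\infty}\subseteq S$ and
$(\infty,\infty)\notin S$, so $\infty\in A_3(S)$.

\begin{corollary}[Representation by corners, {\cite[Theorem 6.8]{source}}]
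Every SOC subset $S$ of $G$ satisfies
\[
S=\up\tau_1(S)\cup J_{k_2,\infty}\cup K_{\infty,\ell_3},
\]
where a term with an undefined index is omitted.
\end{corollary}

\begin{proof}
All three terms lie in $S$. Let $(A,R)$ be the admissible pair of $S$; we may assume
$R\ne\varnothing$. Put $v=(k,\infty)$ if $R=J_{k,\infty}$, and $v=(\infty,\ell)$ if
$R=K_{\infty,\ell}$. Then $v\notin R$. Also $v\notin\up A$, since $R\subseteq\up\{v\}$ and
$R\not\subseteq\up A$. So $v\notin S$, which means that $k\in A_2(S)$ or $\ell\in A_3(S)$,
respectively. By \eqref{chain}, $R$ lies in the corresponding term.
\end{proof}

\subsection{The four families of shapes}

The possible shapes are found by asking which regions are admissible for a given
antichain. The two statements below are proved in Appendices \ref{proof-antichains} and
\ref{proof-shapes}.

\begin{proposition}[Infinite antichains, {\cite[Proposition 6.3]{source}}]\label{antichains}
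A subset of $G$ is an infinite antichain if and only if it consists of points $(k_i,m_i)$,
$i\in\N$, with $(k_i)$ and $(m_i)$ strictly increasing in $\N_0$, possibly together with
$(\infty,\infty)$.
\end{proposition}

\begin{corollary}[Zigzag shapes, {\cite[Corollary 6.12]{source}}]\label{shapes}
The admissible pair $(A,R)$ of a SOC subset of $G$ satisfies exactly one of the following.
\begin{enumerate}
\item[\emph{I.}] $A$ is infinite, and $R$ is empty.
\item[\emph{II.}] $A$ is a finite subset of $\Nb^2$, and $R$ is empty, a $J$-region or a
$K$-region.
\item[\emph{III.}] $A$ is finite and meets $E$, and $R$ is empty or a $J$-region.
\item[\emph{IV.}] $A$ is finite and meets $F$, and $R$ is empty or a $K$-region.
\end{enumerate}
\end{corollary}

\section{Conclusions}\label{conclusions}

The grid of \cite{source} is defined as an image of the set of profiles, but it also sits
inside that set, with the same order, as the family of sorted profiles. An anonymous CSP
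rule gives the same outcome at a profile and at its sorted version, so the representation
theorem amounts to restricting the rule to this family. The geometry has an equally short
explanation. A point of a SOC set that lies above no minimal element starts an infinite
decreasing sequence. The regions generated by such sequences are nested, and the largest
one inside the set covers all such points at once.

\section{Appendix: proofs for Section \ref{geometry}}\label{appendix}

\subsection{Decreasing sequences}\label{proof-sequences}

\begin{proof}[Proof of Lemma \ref{sequences}]
The strictly decreasing sequences $(k,n)$ and $(n^c,\min\{n,\ell\})$, $n\in\N_0$, generate
$J_{k,\infty}$ and $K_{\infty,\ell}$, respectively.

Conversely, let $x_n=(\alpha_n,\beta_n)$ be strictly decreasing, so that $(\alpha_n)$ is
nonincreasing and $(\beta_n)$ is nondecreasing. If $(\alpha_n)$ is not eventually constant,
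it never enters the well-ordered set $\Nb$. Then $\alpha_n=p_n^c$ with $p_n\to\infty$, and
all $\beta_n$ are finite. Put $\ell=\sup_n\beta_n\in\Nb$. Every $x_n$ lies in
$K_{\infty,\ell}$, and every point $(p^c,m)$ of this region lies above $x_n$ for large $n$.
So the sequence generates $K_{\infty,\ell}$.

If $\alpha_n=k$ for all large $n$, then $(\beta_n)$ is eventually strictly increasing. Each
$m^c$ has only finitely many elements of $T$ above it, so the $\beta_n$ are finite and
unbounded. Since $(p^c,m)\in G$ forces $m\le p$, we have $k\in\Nb$, and the sequence
generates $J_{k,\infty}$.
\end{proof}

\subsection{Infinite antichains}\label{proof-antichains}

\begin{proof}[Proof of Proposition \ref{antichains}]
Two points of $G$ are incomparable exactly when both coordinates of one are strictly
smaller than those of the other. So the sets described are antichains.

Let $A$ be an infinite antichain. Each coordinate is injective on $A$, and for $n\in\N_0$
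the interval $[n,n^c]$ omits only finitely many elements of $T$. Hence $A\cap[n,n^c]^2$ is
infinite. A point $(n^c,m)\in F$ lies above all of this set, so $A$ misses $F$.
Symmetrically, $A$ misses $E$, and thus $A\subseteq\Nb^2$. Now $(\infty,n)$ lies above, and
$(n,\infty)$ below, all of $A\cap[n,n^c]^2$, so neither belongs to $A$. Therefore
$A\subseteq\N_0^2\cup\{(\infty,\infty)\}$, and it remains to list $A\cap\N_0^2$ by
increasing first coordinate.
\end{proof}

\subsection{The four shapes}\label{proof-shapes}

\begin{proof}[Proof of Corollary \ref{shapes}]
Each point of $E$ lies below each point of $F$. So $A$ cannot meet both, and exactly one of
the four conditions on $A$ holds. If $A$ meets $E$, then $\up A$ contains $F$ and hence
every $K$-region. If $A$ meets $F$, then it meets every $J$-region. If $A$ is infinite,
Proposition \ref{antichains} shows that $A$ meets every $J_{k,\infty}$ with $k$ finite, and
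that $\up A$ contains $J_{\infty,\infty}$ and hence every $K$-region. In each case
admissibility excludes the regions just named.
\end{proof}

\end{document}
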